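# ROBUST REGRESSION WITH SMOOTH SCORES AND SYMMETRIC ERRORS: EXPANSIONS TO ALL ORDERS AND THE PRICE OF LEVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber (1973) expanded regression M-estimates formally in powers of the largest leverage $\varepsilon$, but could not bound the remainder. For smooth odd scores and i.i.d. symmetric errors we prove that his series is an asymptotic expansion to every order. The constants depend neither on the design nor on the numbers $n$ and $p$ of observations and parameters. We treat two cases. In the first, the errors satisfy a Poincaré inequality, the slope of the score decays no faster than $|u|^{-\delta}$ with $\delta<2$, and $p$ may be proportional to $n$. In the second, the score is bounded, $\varepsilon\log n$ is small, and an event of exponentially small probability is excluded. The covariance matrix and standard errors follow to any order. We also prove a finite sample information inequality, for positive symmetric densities, in which the information of an observation falls with its leverage. For log-concave densities whose scores meet our assumptions, it shows that maximum likelihood is minimax up to $O(\varepsilon^2)$.

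## 1. Introduction

Let $n$ observations depend linearly on an unknown vector $\theta\in\mathbb R^p$,

$$X_i=c_i^T\theta+U_i, \tag{1.1}$$

with known vectors $c_i$ and independent errors of common law $F$. An M-estimate $\hat\theta$ with score $\psi$ solves

$$\sum_i \psi(X_i-c_i^T\hat\theta)\,c_i=0. \tag{1.2}$$

Choose coordinates so that $\sum c_ic_i^T=I$. Then $\gamma_{ij}=c_i^Tc_j$ are the entries of the hat matrix $\Gamma$, and $\varepsilon=\max\gamma_{ii}\ge p/n$ is the largest leverage. For a unit vector $a$ we write $\alpha=a^T\theta$, $\hat\alpha=a^T\hat\theta$ and $s_i=a^Tc_i$.

Huber (1973) was interested in problems with as few as five observations per parameter, where a first order limit theorem is too coarse. He therefore developed a formal series

$$\hat\alpha-\alpha\sim\alpha_1+\alpha_2+\alpha_3+\cdots. \tag{1.3}$$

For symmetric errors he conjectured that $\operatorname{Var}\alpha_k=O(\varepsilon^{k-1})$, and that three terms give the variance of $\hat\alpha$ up to $O(\varepsilon^2)$; see his formulas (6.1)–(6.3). From these terms he derived a correction factor for standard errors, which is still in routine use (Venables and Ripley (2002)). His evidence was a calculation for $k\le3$ and a Monte Carlo study.

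The difficulty is that $p$ does not appear in the conjectures. A direct bound on a remainder costs a factor $p^{1/2}$, and when $p/n$ is fixed no number of further terms will pay for it.

Later work has taken two routes. The first lets $p$ grow slowly enough to absorb such factors. Yohai and Maronna (1979) proved asymptotic normality for $\varepsilon p^{3/2}\to0$, and Portnoy (1985) for $(p\log n)^{3/2}/n\to0$ under further design conditions. Mammen (1989), whose work is closest to ours, obtained a stochastic expansion when $\varepsilon n^{1/3}(\log n)^{2/3}\to0$, without assuming symmetry. Lin *et al.* (2024) reach a similar range for general estimating equations.

The second route keeps $p/n$ fixed and restricts the design. For random designs the limiting variance was found by El Karoui *et al.* (2013), El Karoui (2013) and Donoho and Montanari (2016). Lei, Bickel and El Karoui (2018) proved coordinatewise normality for a class of fixed designs, which excludes layouts of the analysis of variance type.

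We shall assume nothing about the design beyond the size of $\varepsilon$. Let $F$ be symmetric and $\psi$ smooth and odd. Assume either (A) a Poincaré inequality for $F$ and a lower bound on $\psi'$, or (B) that $\psi$ is bounded and $\varepsilon\log n$ is small. Section 2 gives the details; under (B) a set of probability $O(e^{-c/\varepsilon})$ is discarded. The results are these.

(a) For every $k$, the remainder after $k$ terms of (1.3) is $O(\varepsilon^{k/2})$ in every $L^q$, uniformly in $a$, $n$, $p$ and the design (Theorem 5.2).

(b) The covariance matrix has an expansion to every order (Theorem 6.1). It can be estimated within $O(\varepsilon^k+n^{-1/2})$ for any prescribed $k$ (Theorem 7.1). Huber's correction factor is right for balanced designs, and we find its error for the others (Proposition 7.2).

(c) Let $F$ have a log-concave density $f$ with Fisher information $J$, and let the assumptions hold for the maximum likelihood score. Then the minimax mean squared error for $\alpha$, over all estimates, is

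$$\frac1J\Big(1+\kappa\sum_i s_i^2\gamma_{ii}\Big)+O(\varepsilon^2), \tag{1.4}$$

where $\kappa$ is the squared statistical curvature of Efron (1975). Maximum likelihood attains (1.4) (Theorem 8.2).

So the first correction in the series measures a loss which no procedure avoids. The lower bound comes from an exact inequality, valid for every design and every positive symmetric density with $J<\infty$ (Theorem 8.1). It passes from the Cramér–Rao bound to the variance of least squares as the leverages increase from 0 to 1.

The proof of (a) has two parts. Symmetry makes every graph in a moment calculation Eulerian, so that each multiple sum becomes a product of operators. The remainders are not polynomials; they are bounded by an induction in which a variance inequality cuts a tree into smaller trees.

## 2. Assumptions and the formal series

We take $\theta=0$ except in Section 8, and $n\ge2$. Let $T_i=c_i^T\hat\theta$, so that $\hat\alpha=s^TT$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. Functions act on vectors coordinatewise. The letter $U$ denotes the error vector or a single error, according to context.

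(i) *The errors* are independent, with a common law $F$ symmetric about 0.

(ii) *The score* $\psi$ is odd and infinitely differentiable, each of $\psi',\psi'',\dots$ is bounded, and $E\psi'(U)>0$. We scale it so that $E\psi'(U)=1$.

(iii) *One of the following holds.*

- **(A)** $F$ satisfies a Poincaré inequality, $\operatorname{Var}g(U)\le K\,Eg'(U)^2$. Moreover $\psi'(u)\ge c(1+|u|)^{-\delta}$ for some $c>0$ and $0\le\delta<2$.
- **(B)** $\psi$ is bounded, and $\varepsilon\log n\le c_0$ for a sufficiently small $c_0>0$.

The constants $K$, $c$, $c_0$, and those in $O$-terms, may depend on $F$, on $\psi$, and on the orders of the expansion and of the moments considered. They never depend on $a$, $n$, $p$ or the design.

Case (A) includes normal and finitely contaminated normal errors. It includes strongly convex losses, and also bounded scores such as the one with $\psi'(u)\propto(1+u^2)^{-3/4}$. Case (B) allows arbitrary tails and does not require $\psi$ to be monotone.

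Under (A), equation (1.2) has a unique solution. Under (B) we use the solution which Lemma 4.1 provides on an event $\Omega$, and we put $\hat\theta=0$ off $\Omega$. Remark 1 in Section 6 says when this convention can be dropped.

Put

$$\beta_m=E\psi^{(m)}(U),\qquad Y_m(u)=\psi^{(m)}(u)-\beta_m .$$

By symmetry, $\beta_m=0$ for even $m$, and

$$Y_m(-u)=(-1)^{m+1}Y_m(u). \tag{2.1}$$

Equation (1.2) is equivalent to

$$T=\Gamma\{T+\psi(U-T)\}, \tag{2.2}$$

and formally

$$t+\psi(u-t)=\sum_{m\ge0}\frac{(-t)^m}{m!}Y_m(u)+\sum_{m\ge2}\frac{(-t)^m}{m!}\beta_m . \tag{2.3}$$

Repeated substitution of (2.3) into (2.2) writes $s^TT$ as a sum over rooted trees with ordered children. A vertex $v$ with $m$ children has the label $\varphi_v=Y_m$; if $m\ge3$ is odd, it may instead have the label $\varphi_v=\beta_m$. We call these *series trees*. The *value* of a tree is

$$\sum_{(i_v)} s_{i_{\rm root}}\prod_{\text{edges }vw}\gamma_{i_vi_w}\prod_v\varphi_v(U_{i_v}), \tag{2.4}$$

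where each index runs from 1 to $n$. Its *coefficient* is the product of the numbers $(-1)^m/m!$ over its vertices. Its *order* is the number of vertices with a $Y$-label.

There are finitely many series trees of order $k$. The sum of their values, weighted by their coefficients, is Huber's term $\alpha_k$. With coordinatewise products,

$$\begin{aligned}
\alpha_1&=s^TY_0,\qquad \alpha_2=-s^T(Y_1\,\Gamma Y_0),\\
\alpha_3&=s^T\{Y_1\,\Gamma(Y_1\,\Gamma Y_0)+\tfrac12Y_2(\Gamma Y_0)^2-\tfrac16\beta_3(\Gamma Y_0)^3\}.
\end{aligned} \tag{2.5}$$

## 3. The size of the terms

Let $P_i=c_ic_i^T$. For a word $w=v_1v_2\cdots v_m$, in which letters may be repeated, define

$$M_w=\sum P_{i_{v_1}}P_{i_{v_2}}\cdots P_{i_{v_m}}, \tag{3.1}$$

with one summation index for each distinct letter. The *excess* $e(w)$ is $m$ minus the number of distinct letters. The next bound is of the kind used by Buchholz (2001) for pairings and by Mingo and Speicher (2012) for sums over graphs.

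**LEMMA 3.1.** *We have $\|M_w\|\le\varepsilon^{e(w)}$. This remains true if fixed matrices of norm at most 1 are inserted between the factors in (3.1).*

**PROOF.** Read the word from right to left. A letter which occurs once contributes $\sum P_i=I$. For each other letter we use an auxiliary copy of $\mathbb R^n$, with basis $(e_i)$, to store its index. At its first occurrence, at an intermediate one, and at the last, apply respectively

$$x\mapsto\sum_iP_ix\otimes e_i,\qquad x\otimes e_i\mapsto P_ix\otimes e_i,\qquad x\otimes e_i\mapsto P_ix .$$

Each map acts as the identity on the copies belonging to other letters. The composition of all these maps is $M_w$.

The first map has squared norm $\|\sum P_i^2\|=\|\sum\gamma_{ii}P_i\|\le\varepsilon$. The third is its adjoint. The second has norm at most $\varepsilon$. A letter occurring $r$ times therefore contributes at most $\varepsilon^{r-1}$. Inserted contractions do not increase the bound. ∎

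Now take an even number $q$ of series trees, with $d$ vertices in all and total order $N$. We compute the expectation of the product of their values.

The moment–cumulant formula gives a sum over partitions $\pi$ of the $N$ vertices with $Y$-labels. By independence, a block contributes only when its indices coincide, and its contribution is then the joint cumulant of its labels. No restriction is placed on indices from different blocks. Singletons contribute zero, so we may assume that $|\pi|\le N/2$.

Join the $q$ roots to a new vertex $*$. A tree vertex with $m$ children now has degree $m+1$. By (2.1), the cumulant of a block vanishes unless the degrees in the block have an even sum. The $\beta$-vertices have even degree, and so has $*$. Thus, if we merge the vertices in each block, every nonzero term belongs to a connected multigraph in which all degrees are even. Such a graph has an Euler circuit.

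Follow the circuit from $*$, and recall that $\gamma_{ij}=c_i^Tc_j$ and $s_i=a^Tc_i$. A passage through an ordinary vertex $v$ produces $P_{i_v}$, and an intermediate passage through $*$ produces $aa^T$. The sum over indices is therefore $a^TM_wa$, with some matrices $aa^T$ inserted.

The graph has $d$ edges, so $w$ has length $d-q/2$. It has $d-N+|\pi|$ distinct letters. Hence

$$e(w)=N-|\pi|-q/2\ \ge\ (N-q)/2. \tag{3.2}$$

Taking $q$ copies of one tree, we have proved the first of the conjectures.

**PROPOSITION 3.2.** *Assume (i) and (ii), and let $\psi(U)$ have moments of all orders. For every design, the value of a series tree of order $k$ has $L^q$ norm at most $K\varepsilon^{(k-1)/2}$. In particular $\|\alpha_k\|_q\le K\varepsilon^{(k-1)/2}$.*

The moment condition holds under (B). It also holds under (A), since a Poincaré inequality implies exponential tails.

## 4. Stability of the estimate

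We need to know how $T$ responds to a change in the errors. In case (B) we must first locate it.

**LEMMA 4.1.** *Under (B) there are a constant $0<\eta\le1$ and an event $\Omega$, invariant under $U\mapsto-U$, such that*

$$P(\Omega^c)\le4ne^{-c/\varepsilon}.$$

*On $\Omega$, equation (1.2) has exactly one solution with $\max|T_i|\le\eta$. If $\psi$ is nondecreasing, it has no other solution there.*

**PROOF.** Choose $\eta$ with $8\eta\sup|\psi''|\le1$. Let $\chi$ be smooth and odd, with $\chi(t)=t$ for $|t|\le\eta$, $|\chi|\le2\eta$, $|\chi'|\le1$ and $\chi''$ bounded. Put

$$h(u,t)=\psi(u)-Y_1(u)t+\{\psi(u-\chi(t))-\psi(u)+\psi'(u)\chi(t)\}.$$

For $|t|\le\eta$ this equals $t+\psi(u-t)$. The term in braces is bounded, and its $t$-derivative is at most $1/4$ in absolute value.

Let $\Omega_0$ be the event $\|\sum Y_1(U_i)P_i\|\le1/4$. It depends only on the $|U_i|$. Since $\|\sum P_i^2\|\le\varepsilon$, the matrix Hoeffding inequality (Tropp (2012), Theorem 1.3) gives $P(\Omega_0^c)\le2pe^{-c/\varepsilon}$.

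On $\Omega_0$ the map $x\mapsto\Gamma h(U,x)$ is a contraction of the range of $\Gamma$, with constant $1/2$. Its fixed point $T^*(U)$ is odd in $U$. Define

$$\Omega=\Omega_0\cap\{\max|T_i^*|\le\eta\}.$$

On $\Omega$, the vector $T=T^*$ is the only solution of (2.2) with $\max|T_i|\le\eta$. Also $\sum\psi'(U_i-T_i)P_i\ge I/2$ there. If $\psi$ is nondecreasing, $\hat\theta$ is thus the unique stationary point of a convex function.

Fix $u\in\Omega_0$. For each $j$ let $u^{(j)}$ differ from $u$ in coordinate $j$ only. Suppose that either all these changes are changes of sign, or all the $u^{(j)}$ lie in $\Omega$. Let $\Delta$ be the matrix with columns $\Delta_j=T^*(u^{(j)})-T^*(u)$. We claim that

$$\|\Delta\|\le K. \tag{4.1}$$

Indeed, $x=T^*(u^{(j)})$ satisfies $x=\Gamma h(u,x)+b_j\Gamma e_j$ with $|b_j|\le K$. The bound on $b_j$ holds in the first case because $Y_1$ is even, and in the second because $|x_j|\le\eta$. By the contraction property, $|\Delta_j|\le K\varepsilon^{1/2}$. Taylor's formula gives

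$$\Delta=\Gamma H\Delta+\Gamma R+\Gamma\operatorname{diag}(b_j),$$

where $H=\operatorname{diag}\,\partial_th(u_i,T_i^*(u))$, $\|\Gamma H\Gamma\|\le1/2$ and $|R_{ij}|\le K\Delta_{ij}^2$. The absolute column sums of $R$ are at most $K\varepsilon$, and its absolute row sums are at most $K\|\Delta\|^2$. Schur's test yields $\|R\|\le K\varepsilon^{1/2}\|\Delta\|$. So $\|\Delta\|\le K+K\varepsilon^{1/2}\|\Delta\|$, and (4.1) follows because $\varepsilon$ is small.

Condition on absolute values $|U_i|$ for which $\Omega_0$ occurs. Then $T_i^*$ is an odd function of independent signs. The squares of its changes under the $n$ single sign changes have sum $|\Delta^T\Gamma e_i|^2\le K\varepsilon$.

If this sum is everywhere at most $v$, a function on the discrete cube deviates from its mean by more than $t$ with probability at most $2e^{-t^2/v}$ (Boucheron, Lugosi and Massart (2013), Theorem 5.3). Hence $|T_i^*|>\eta$ has conditional probability at most $2e^{-c/\varepsilon}$. A union bound finishes the proof. ∎

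For any fixed $m$ we may thus choose $c_0$ so that

$$n^mP(\Omega^c)\le K\varepsilon^m. \tag{4.2}$$

In both cases (A) and (B), $T$ is an odd function of $U$.

Call a smooth function $\varphi(u,t)$ *admissible* if it and its first and second partial derivatives are bounded by $K(1+|\psi(u)|+|t|)^K$. Given admissible $\varphi_1,\dots,\varphi_r$, put $Z_v(i)=\varphi_v(U_i,T_i)$. For a nonrandom array $A$ let

$$L=\sum A(i_1,\dots,i_r)\prod_vZ_v(i_v).$$

For a nonempty set $S\subset\{1,\dots,r\}$, define $L_S(i_S)$ by omitting the factors with $v\in S$ and holding their indices fixed.

**LEMMA 4.2.** *Under (A) or (B), for $q\ge2$, we have $\|Z_v(i)\|_q\le K$ and*

$$\|L-EL\|_q^2\le K\sum_{S\ne\emptyset}\sum_{i_S}\|L_S(i_S)\|_{2q}^2 . \tag{4.3}$$

**PROOF.** *Case (A).* The Poincaré inequality passes to product measures with the same constant. It also has the standard $L^q$ form $\|g-Eg\|_q\le K\|\,|\nabla g|\,\|_q$. Poincaré inequalities were brought to this problem by Lei, Bickel and El Karoui (2018).

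Let $C$ be the matrix with rows $c_i^T$. Put $D_i=\psi'(U_i-T_i)$, $D=\operatorname{diag}(D_i)$ and $G=C(C^TDC)^{-1}C^T$. Differentiating (1.2) gives $\partial T/\partial U=GD$. Since $D^{1/2}GD^{1/2}$ is a projection, every vector $w$ satisfies

$$|DGw|^2\le K\,w^TGw\le K\sum_iw_i^2/D_i. \tag{4.4}$$

Let $\mu=\max_i\|T_i\|_q$. This is finite: $T$ minimizes $\sum\rho(U_i-T_i)$, where $\rho'=\psi$, $\rho(0)=0$, and $c|u|-K\le\rho(u)\le Ku^2$. We have $ET_i=0$ and $T_i=\sum_j\gamma_{ij}T_j$. Apply (4.4) with $w=\Gamma e_i$ to obtain

$$\mu^2\le K\max_i\sum_j\gamma_{ij}^2\,\|1/D_j\|_{q/2}\le K\varepsilon(1+\mu)^\delta .$$

As $\delta<2$, it follows that $\mu\le K$. Hence $1/D_i$, $Z_v(i)$ and the derivatives of $\varphi_v$ at $(U_i,T_i)$ all have bounded moments of each order.

By the chain rule and (4.4),

$$|\nabla L|^2\le K\sum_v\sum_iL_{\{v\}}(i)^2\,|\nabla\varphi_v(U_i,T_i)|^2/D_i .$$

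The inequalities of Minkowski and Hölder now give (4.3).

*Case (B).* Here the $Z_v(i)$ are bounded. Let $U^{(j)}$ be $U$ with coordinate $j$ replaced by an independent copy. We use the $L^q$ form of the Efron–Stein inequality (Boucheron, Lugosi and Massart (2013), Theorem 15.5):

$$\|L-EL\|_q\le K\Big\|\Big(\sum_j(L(U^{(j)})-L(U))^2\Big)^{1/2}\Big\|_q .$$

Let $\Delta^v$ have columns $\Delta^v_j=Z_v(U^{(j)})-Z_v(U)$, and let $\Lambda=1+\max_v\|\Delta^v\|$. By multilinearity,

$$L(U^{(j)})-L(U)=\sum_{S\neq\emptyset}\Big\langle L_S,\ \bigotimes_{v\in S}\Delta_j^v\Big\rangle .$$

For fixed $S$, the Gram matrix of these $n$ tensors is the entrywise product of the matrices $(\Delta^v)^T\Delta^v$, $v\in S$. Its norm is at most $\Lambda^{2r}$. Therefore

$$\sum_j(L(U^{(j)})-L(U))^2\le K\Lambda^{2r}\sum_S\sum_{i_S}L_S(i_S)^2 .$$

It remains to show that $\|\Lambda^r\|_{2q}\le K$. If $U$ and all the $U^{(j)}$ lie in $\Omega$, then

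$$\Delta^v_{ij}=\partial_t\varphi_v(U_i,T_i)\Delta_{ij}+O(\Delta_{ij}^2)+O(1)1_{\{i=j\}},$$

and (4.1) and Schur's test give $\Lambda\le K$. The opposite event has probability at most $(n+1)P(\Omega^c)$, and always $\Lambda\le Kn$. By (4.2) its contribution is bounded. ∎

## 5. The remainder term

We widen the class of trees. Some leaves may now be *open*; these have no label. Every other vertex $v$, with $m$ children, has an admissible label satisfying

$$\varphi_v(-u,-t)=(-1)^{m+1}\varphi_v(u,t). \tag{5.1}$$

When $m=1$ we require that $\varphi_v=Y_1$.

The value $L_\tau(s;\mathbf j)$ of such a tree $\tau$ is defined by (2.4), with the labels evaluated at $(U_{i_v},T_{i_v})$. The indices $\mathbf j$ of the open leaves are held fixed, and $s$ may be any nonrandom vector in $\mathbb R^n$. The *size* $|\tau|$ is the number of vertices with at most one child, open leaves included.

**LEMMA 5.1.** *Under (A) or (B), for every such tree and every $q\ge2$,*

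$$\sum_{\mathbf j}\|L_\tau(s;\mathbf j)\|_q^2\le K\varepsilon^{|\tau|-1}|s|^2. \tag{5.2}$$

**PROOF.** We use induction on the number of labelled vertices, for all $q$ together. Only finitely many exponents arise for a given $\tau$ and $q$. If no vertex is labelled, $\tau$ is one open leaf with value $s_j$, and (5.2) is trivial. From now on let $|s|=1$.

*Cutting.* Let $S$ be a nonempty set of labelled vertices. Remove their labels and delete the edges to their children. The tree falls into pieces $\tau'$, in which the vertices of $S$ are open leaves. Each piece belongs to our class and has fewer labelled vertices than $\tau$.

The array $L_S$ of Lemma 4.2 is the product of the values of the pieces. The piece containing the root is evaluated at $s$. A piece which hung from $v\in S$ is evaluated at $\Gamma e_{i_v}$, a vector of squared length at most $\varepsilon$.

Separate the factors by Hölder's inequality, and sum over the open indices, starting with the pieces farthest from the root. By induction each piece other than the top one contributes at most $K\varepsilon^{|\tau'|}$, uniformly in the index $i_v$ above it. Thus

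$$\sum_{\mathbf j,\,i_S}\|L_S\|_{2q}^2\le K\varepsilon^{\sum|\tau'|-1}. \tag{5.3}$$

Here $\sum|\tau'|$ equals $|\tau|$ plus the number of vertices of $S$ with at least two children. By (4.3), the centered values $L_\tau-EL_\tau$ satisfy (5.2). We are left with $\sum_{\mathbf j}(EL_\tau)^2$.

*No open leaf.* The product of the signs in (5.1) over all vertices is $-1$. So $L_\tau$ is odd in $U$, and its mean is zero.

*An open leaf $w$ whose parent $v$ has another child.* Let $\mathbf j'$ denote the other open indices. We have

$$L_\tau=\sum_i\gamma_{j_wi}\,\varphi_v(U_i,T_i)\,L'(i,\mathbf j'),$$

where $L'$ is the product of the pieces for $S=\{v\}$, except the piece consisting of $w$. These pieces have total size $|\tau|$. Since $\Gamma$ is a contraction,

$$\sum_{\mathbf j}(EL_\tau)^2\le\sum_{i,\mathbf j'}E\{\varphi_v(U_i,T_i)^2L'(i,\mathbf j')^2\}\le K\varepsilon^{|\tau|-1}.$$

The last step uses Hölder's inequality and the argument for (5.3).

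*An open leaf $w$ which is the only child of $v$.* Let $L'$ be the value of the tree in which $w$ is deleted and $v$ is open. Its size is $|\tau|-1$. Fix $\mathbf j'$, and regard $L_\tau$ and $L'$ as vectors indexed by $j_w$ and $i_v$. Then $L_\tau=\Gamma\mathcal Y L'$, where $\mathcal Y=\operatorname{diag}Y_1(U_i)$.

If $v$ is the root, then $L'=s$ and $EL_\tau=0$. Otherwise $L'=\Gamma L'$. For a nonrandom unit vector $b$,

$$(b^TEL_\tau)^2\le E|\Gamma\mathcal Y\Gamma b|^2\;E|L'|^2,\qquad
E|\Gamma\mathcal Y\Gamma b|^2=EY_1^2\sum_i\gamma_{ii}(\Gamma b)_i^2\le K\varepsilon .$$

Hence $|EL_\tau|^2\le K\varepsilon E|L'|^2$. Summing over $\mathbf j'$ and using the induction hypothesis gives the bound $K\varepsilon^{|\tau|-1}$. ∎

The idea of bounding a tree expansion inductively through a spectral gap inequality also appears, in a different setting, in Linares *et al.* (2024).

Fix $k\ge1$. Taylor's theorem makes (2.3) exact if we stop both sums at $m=k$ and add the term $\varphi(u,t)(-t)^{k+1}/(k+1)!$, where

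$$\varphi(u,t)=(k+1)\int_0^1(1-z)^k\psi^{(k+1)}(u-zt)\,dz .$$

This function is admissible and satisfies (5.1) with $m=k+1$.

Start from $s^TT$, the value of one vertex with the label $t$. By (2.2), a leaf labelled $t$ may be replaced by a sum of terms of the following form: a vertex labelled $Y_m$, $\beta_m$ or $\varphi$, with the appropriate number of children, all labelled $t$. In case (B) this identity holds on $\Omega$. A replacement never decreases the size.

Apply the replacement to the leftmost $t$-leaf of any tree of size at most $k$, for as long as this is possible. Such trees have fewer than $2k$ vertices, and each step adds a vertex not labelled $t$. The process therefore stops, and leaves a finite sum of two kinds of trees.

The first kind has size at least $k+1$. By Lemma 5.1 these values are $O(\varepsilon^{k/2})$ in $L^q$.

The second kind has size at most $k$ and no label $t$. It has no label $\varphi$ either, since that would force at least $k+1$ leaves. These trees are precisely the series trees of size at most $k$, each occurring once with its coefficient. The size of a series tree is at most its order, so all series trees of order at most $k$ are present. The others are $O(\varepsilon^{k/2})$ by Proposition 3.2.

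In case (B), Proposition 3.2 and (4.2) show that $\|\alpha_j1_{\Omega^c}\|_q\le K\varepsilon^{k/2}$ for $j\le k$. We have proved:

**THEOREM 5.2.** *Assume (i), (ii) and either (A) or (B), with the convention of Section 2 in case (B). For every $k\ge1$ and $q\ge2$,*

$$\sup_{|a|=1}\ \|\hat\alpha-\alpha-\alpha_1-\cdots-\alpha_k\|_q\le K\varepsilon^{k/2}.$$

*The constant does not depend on $n$, $p$ or the design.*

## 6. The covariance matrix

By symmetry $E\hat\alpha=0$. Theorem 5.2 and Proposition 3.2 give

$$\operatorname{Var}\hat\alpha=E(\alpha_1+\cdots+\alpha_{2k})^2+O(\varepsilon^k).$$

Expand the right side as in Section 3, with $q=2$. It becomes a finite combination of numbers $a^TM_wa$. The coefficients are polynomials in the *score moments*, by which we mean the expectations $E\varphi(U)$ of even polynomials $\varphi$ in $\psi,\psi',\psi'',\dots$.

A letter occurring once may be deleted, since $\sum P_i=I$. Call a word *reduced* if it has no such letter. Up to renaming of letters, there are finitely many reduced words of each excess. By (3.2), only pairs of trees of total order at most $2e+2$ contribute to words of excess $e$, so the coefficients do not depend on $k$. We average each word with its reversal, to make the resulting matrix symmetric.

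Put $V=E\psi(U)^2$ and $\kappa=EY_1^2$. The empty word has coefficient $V$. The only reduced word of excess 1 is $vv$, for which $a^TM_{vv}a=\sum s_i^2\gamma_{ii}$. From (2.5), the contributions to its coefficient are

- $-2E(Y_0^2Y_1)$ from $2E\alpha_1\alpha_2$;
- $V\kappa$ from $E\alpha_2^2$;
- $2V\kappa+3VE(Y_0Y_2)-\beta_3V^2$ from $2E\alpha_1\alpha_3$.

Their sum is the constant which Huber calls $K_1$:

$$B=3V\kappa-2E(Y_0^2Y_1)+3VE(Y_0Y_2)-\beta_3V^2. \tag{6.1}$$

**THEOREM 6.1.** *Under the assumptions of Theorem 5.2 there are polynomials $b_w$ in the score moments, not depending on the design, such that for every $k$*

$$\Big\|\operatorname{Cov}\hat\theta-\sum_{w\text{ reduced},\ e(w)<k}b_wM_w\Big\|\le K\varepsilon^k .$$

*In particular,*

$$\operatorname{Var}\hat\alpha=V+B\sum_is_i^2\gamma_{ii}+O(\varepsilon^2). \tag{6.2}$$

**REMARK 1.** In case (B), suppose that $\psi$ is nondecreasing and $E|U|^3<\infty$. Then Theorem 6.1 holds for the second moment matrix of any measurable solution of (1.2), with no convention off $\Omega$. Indeed, $c|u|-K\le\rho(u)\le K|u|$, so every solution satisfies $\sum|T_i|\le K(n+\sum|U_i|)$. The contribution of $\Omega^c$ is at most $Kn^2P(\Omega^c)^{1/3}$, which is negligible by (4.2).

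**REMARK 2.** Call a design *balanced* if all $\gamma_{ii}=p/n$. Then (6.2) equals $V+Bp/n+O(p^2/n^2)$ for every $a$, whether the design is a one-way layout or a dense matrix. The reduced words of excess 2 are $vvv$, $vvww$, $vwwv$ and $vwvw$. In a balanced design the first three give $(p/n)^2I$. So, up to $O(p^3/n^3)$, the variance depends only on $p/n$ and on $\sum_{ij}s_i\gamma_{ij}^3s_j$.

## 7. Standard errors

Let $\varphi$ be an even polynomial in $\psi,\psi',\dots$, and let

$$\bar\varphi=n^{-1}\sum_i\varphi(U_i-T_i)$$

be its average over the residuals. Lemma 4.2 with $r=1$ gives

$$\|\bar\varphi-E\bar\varphi\|_q\le Kn^{-1/2}. \tag{7.1}$$

To find the mean, apply Theorem 5.2 with $a=c_i/|c_i|$ (if $c_i=0$, then $T_i=0$). This gives $\|T_i\|_q\le K\varepsilon^{1/2}$ and an expansion of $T_i$. Expand $\varphi(U_i-T_i)$ in powers of $T_i$, and insert the series. Up to $O(\varepsilon^k)$, we obtain $E\varphi(U)$ plus finitely many expectations of $\varphi^{(m)}(U_i)$ times the values of $m\ge1$ trees.

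The calculation of Section 3 applies again. The vertex $*$ now has the fixed index $i$ and the label $\varphi^{(m)}$, and it takes part in the partition. Its degree is $m$ and its label has parity $(-1)^m$, so all degrees are still even after merging. Every passage through $*$ now contributes a factor of norm at most $\varepsilon$.

Let the trees have total order $N$, and let $\nu\le N/2$ blocks avoid $*$. Counting as in (3.2), the sum over indices is at most $\varepsilon^{N-\nu}$ in absolute value. The exponent is at least 1. Hence

$$E\bar\varphi=E\varphi(U)+\sum_ld_l\,\Pi_l+O(\varepsilon^k). \tag{7.2}$$

Here the sum is finite, the $\Pi_l$ are polynomials in score moments, and the $d_l$ are known functions of the design with $|d_l|\le\varepsilon$.

The exponent is 1 only for $N=1,\ \nu=0$ and for $N=2,\ \nu=1$. Evaluating these terms gives

$$E\bar\varphi=E\varphi+\frac pn\Big\{\frac V2E\varphi''-E(\varphi'\psi)\Big\}+O(\varepsilon^2). \tag{7.3}$$

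**THEOREM 7.1.** *Under the assumptions of Theorem 5.2, for every $k$ there is a matrix $\hat\Sigma_k$, computed from the design and the residuals, such that $\|\hat\Sigma_k-\operatorname{Cov}\hat\theta\|$ has $L^q$ norm at most $K(\varepsilon^k+n^{-1/2})$.*

**PROOF.** We show by induction that every score moment can be estimated with this accuracy. For $k=1$ use $\bar\varphi$. Given estimates of accuracy $\varepsilon^{k-1}+n^{-1/2}$, substitute them into the $\Pi_l$ of (7.2) and use $\bar\varphi-\sum d_l\hat\Pi_l$. Since $|d_l|\le\varepsilon$, Hölder's inequality and (7.1) give the required bound. Finally, substitute the estimated moments into the $b_w$ of Theorem 6.1. ∎

The estimate proposed by Huber, his (7.17) with the correction (7.20), is $\hat vI$, where

$$\hat v=\frac n{n-p}\cdot\frac{\overline{\psi^2}}{(\overline{\psi'})^2}\Big(1+\frac pn\hat\kappa\Big)^2,\qquad
\hat\kappa=\frac{\overline{\psi'^2}}{(\overline{\psi'})^2}-1 .$$

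**PROPOSITION 7.2.** *Under the assumptions of Theorem 5.2, as $\varepsilon\to0$,*

$$\hat v-\operatorname{Var}\hat\alpha=B\Big(\frac pn-\sum_is_i^2\gamma_{ii}\Big)+Z+O_P(\varepsilon^2+n^{-1}),$$

*where $EZ=0$ and $EZ^2=O(n^{-1})$. The first term vanishes for balanced designs.*

**PROOF.** By (7.3), up to $O(\varepsilon^2)$,

$$\begin{aligned}
E\overline{\psi'}&=1+\tfrac pn\{\tfrac12V\beta_3-E(Y_0Y_2)\},\\
E\overline{\psi^2}&=V+\tfrac pn\{V\kappa-V+VE(Y_0Y_2)-2E(Y_0^2Y_1)\}.
\end{aligned}$$

Also $E\overline{\psi'^2}=1+\kappa+O(\varepsilon)$. If the three averages in $\hat v$ are replaced by their means, the result is $V+Bp/n+O(\varepsilon^2)$. Expand $\hat v$ about these means, and let $Z$ be the linear term. The assertion follows from (7.1) and (6.2). ∎

## 8. A bound for all estimates

In this section $F$ has a positive, even, absolutely continuous density $f$. Put $\ell=-f'/f$, and assume that $J=E\ell(U)^2<\infty$. For $0<\gamma\le1$ define

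$$J_\gamma=\inf_\zeta\Big\{E(\zeta\ell-\zeta')^2+\frac{1-\gamma}{\gamma}\,J\operatorname{Var}\zeta\Big\}. \tag{8.1}$$

The infimum is over bounded, even, absolutely continuous functions $\zeta$ with $E\zeta(U)=1$ and $E\zeta'(U)^2<\infty$. Put $J_0=J$. Clearly $J_\gamma$ is nonincreasing in $\gamma$, and $J_\gamma\le J$. Let

$$R(a)=\inf_{\tilde\alpha}\sup_\theta E_\theta(\tilde\alpha-a^T\theta)^2$$

be the minimax risk over all estimates, with $f$ known.

**THEOREM 8.1.** *For every such density, every design and every unit vector $a$,*

$$R(a)\ \ge\ \Big(\sum_is_i^2J_{\gamma_{ii}}\Big)^{-1}.$$

The proof uses a weighted Bayesian Cramér–Rao argument, as in Bobrovsky, Mayer-Wolf and Zakai (1987). Similar test fields occur in work on the entropic central limit theorem, by Artstein *et al.* (2004) and by Bubeck and Ganguly (2018).

**PROOF.** Observations with $c_i=0$ may be discarded. Choose functions $\zeta_i$ as in (8.1), and put

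$$\chi_i=(\zeta_i-1)/\gamma_{ii},\qquad b(U)=a+\sum_js_j\chi_j(U_j)\,c_j .$$

The vector $b$ is bounded, and $E\,a^Tb=1$. Give $\theta$ the prior $N(0,\tau^2I)$, and let $g(x,\theta)$ be the joint density of $(X,\theta)$. Regard $b$ as a function of $(x,\theta)$ through $U_j=x_j-c_j^T\theta$. Then

$$g^{-1}\operatorname{div}_\theta(gb)=W-b^T\theta/\tau^2,$$

where

$$W=\sum_is_i(\zeta_i\ell-\zeta_i')(U_i)+\sum_{i\ne j}s_j\gamma_{ij}\,\chi_j(U_j)\,\ell(U_i).$$

Let $\tilde\alpha$ have finite maximal risk, and integrate by parts in $\theta$ for fixed $x$. The boundary terms vanish, because $f$ and $b$ are bounded and the prior is normal. We obtain

$$E\{(\tilde\alpha-a^T\theta)(W-b^T\theta/\tau^2)\}=E\,a^Tb=1 .$$

As $\tau\to\infty$, $E(b^T\theta/\tau^2)^2=E|b|^2/\tau^2\to0$. Schwarz's inequality shows that the maximal risk is at least $1/EW^2$.

The functions $\ell$ and $\zeta_i\ell-\zeta_i'$ are odd, while the $\chi_j$ are even and centered. Hence all the summands of $W$ are orthogonal. Since $\sum_{i\ne j}\gamma_{ij}^2=\gamma_{jj}(1-\gamma_{jj})$ for each $j$,

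$$EW^2=\sum_js_j^2\Big\{E(\zeta_j\ell-\zeta_j')^2+\frac{1-\gamma_{jj}}{\gamma_{jj}}J\operatorname{Var}\zeta_j\Big\}.$$

Now minimize over each $\zeta_j$. ∎

For small leverages this bound meets the expansion of Section 6.

**THEOREM 8.2.** *Suppose in addition that $f$ is log-concave, and that $\psi=\ell/J$ satisfies (ii) and either (A) or (B). Let $\kappa=\operatorname{Var}\ell'(U)/J^2$. Then $R(a)$ and the mean squared error of the maximum likelihood estimate both equal*

$$\frac1J\Big(1+\kappa\sum_is_i^2\gamma_{ii}\Big)+O(\varepsilon^2),$$

*uniformly in $a$, $n$, $p$ and the design.*

**PROOF.** Here $V=1/J$, and integration by parts gives $E(\psi\varphi)=VE\varphi'$. Hence

$$E(Y_0Y_2)=V\beta_3,\qquad E(Y_0^2Y_1)=V(\kappa+V\beta_3).$$

So (6.1) reduces to $B=V\kappa$. Log-concave laws have all moments, and Theorem 6.1 with Remark 1 gives the risk of maximum likelihood.

For the lower bound take $\zeta=1-\gamma Y_1$ in (8.1). Another integration by parts gives $E\{\ell(Y_1\ell-Y_1')\}=E(\ell'Y_1)=J\kappa$. Therefore

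$$J_\gamma\le J-2\gamma J\kappa+\gamma J\kappa+K\gamma^2=J(1-\kappa\gamma)+K\gamma^2 .$$

Apply Theorem 8.1 and the inequality $1/x\ge2/J-x/J^2$. ∎

For standard logistic errors, $J=1/3$ and $\kappa=1/5$. In every balanced design with $(p/n)\log n$ small, the minimax risk is thus $3+3p/(5n)+O(p^2/n^2)$.

Bean *et al.* (2013) found that maximum likelihood can be improved upon in Gaussian designs with $p/n$ fixed. For the densities in Theorem 8.2, the gain in maximal risk is $O(\varepsilon^2)$ at most, whatever the design and the method.

The same inequality describes the opposite extreme, $p/n\to1$.

**COROLLARY 8.3.** *Let $f$ be as in Theorem 8.1, with variance $\sigma^2<\infty$. If $\sum s_i^2(1-\gamma_{ii})\to0$, then $R(a)\to\sigma^2$. In particular, in balanced designs with $p/n\to1$, least squares is asymptotically minimax for every $a$.*

**PROOF.** Let $\varphi$ be odd and continuous, with compact support and $E\,U\varphi(U)=1$. Then

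$$\zeta(u)=f(u)^{-1}\int_u^\infty\varphi f$$

is allowed in (8.1), and $\zeta\ell-\zeta'=\varphi$. Hence $\limsup_{\gamma\to1}J_\gamma\le E\varphi^2$. Letting $\varphi$ approach $u/\sigma^2$ in $L^2(F)$, we find that this limit is at most $1/\sigma^2$.

Since $J_\gamma\le J$, the hypothesis gives $\limsup\sum s_i^2J_{\gamma_{ii}}\le1/\sigma^2$. Theorem 8.1 yields $\liminf R(a)\ge\sigma^2$, and least squares has risk $\sigma^2$. ∎

## 9. Asymmetric errors and other limitations

Without symmetry the graphs of Section 3 need not be Eulerian. Huber showed that $E\alpha_2$ can then be of order $(\varepsilon p)^{1/2}$. At the end of his Section 5 he suggested that $E\alpha_4=O(\varepsilon(\varepsilon p)^{1/2})$. This suggestion is false, as a variant of his own example shows.

Let $\psi$ and its derivatives be bounded, with $E\psi(U)=0$ and $E\psi'(U)=1$. Put $B_0=\frac12\beta_2V-E(Y_0Y_1)$, and suppose that $\beta_2B_0\ne0$. Observe each $\theta_j$ a fixed number $r$ of times, and add one last observation of $p^{-1/2}\sum\theta_j$. The hat matrix satisfies

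$$\frac1{r+1}\le\gamma_{ii}\le\frac1r,\qquad \gamma_{nn}=\frac1{r+1},\qquad \gamma_{in}=\frac{p^{-1/2}}{r+1}\quad(i<n).$$

Take $s=\Gamma e_n/\gamma_{nn}^{1/2}$, which has nonnegative entries. Let $T^{(k)}$ be the term of order $k$ in the formal series for $T$, obtained from (2.2) and (2.3). Then $ET_n^{(2)}=B_0\sum_i\gamma_{ii}\gamma_{in}$, which is of exact order $p^{1/2}$.

Put $m=1+\max_i|T_i^{(1)}|$. The recursion gives $|T^{(k)}|\le Kn^{1/2}m^k$ for $k\le3$. In $T^{(4)}$, every term except $\frac12\beta_2\Gamma(T^{(2)})^2$ has length at most $Kn^{1/2}m^4$. Hoeffding's inequality gives $Em^4\le K\log^2n$. Hence

$$|E\alpha_4|\ge\tfrac12|\beta_2|\,s_n\,(ET_n^{(2)})^2-Kn^{1/2}\log^2n .$$

For fixed $r$ the right side is of order $p$, whereas the suggested bound is of order $p^{1/2}$.

Three other limitations remain. Our scores are smooth, as in Huber's theoretical sections, so the piecewise linear score of his Monte Carlo study is not covered. The scale is held fixed. Finally, the series is shown to be asymptotic; we make no claim that it converges.
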